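\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\nin}[1]{\lVert #1\rVert_{\mathrm{in}}}
\newcommand{\nout}[1]{\lVert #1\rVert_{\mathrm{out}}}

\title{A Discrepancy approach to Discrete PageRank Optimization with Coupling Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the discrete PageRank optimization problem, with any number of linear coupling constraints, is solved by its continuous relaxation up to an error of the order of the traffic of one hyperlink. For a fixed damping factor, every relaxed strategy can be turned in polynomial time into an actual choice of links which has at least the same utility and changes the PageRank of every page by at most $C\tau$. Here $\tau$ is the largest PageRank per link of a controlled page, a page without obligatory links being counted as having one link. The constant $C$ depends only on the damping factor. The coupling constraints move by at most $C\Delta\tau$, where $\Delta$ is the largest $\ell_1$ norm of a column of the constraint matrix. Neither the number of pages nor the number of constraints enters these bounds. We deduce this from analogues of the theorems of Beck--Fiala and Spencer for deterministic stationary strategies of arbitrary finite discounted Markov decision processes. The general constant is very large. When the controlled pages have enough links, we obtain a small explicit constant, of optimal order in the damping factor.
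\end{abstract}

\section{Introduction}

The PageRank of Brin and Page~\cite{BP} measures how often a page is visited by a surfer who follows a random link with probability $\alpha$ and teleports otherwise. A webmaster acts on this measure through the links that she includes in her pages. Optimal choices were described by Avrachenkov and Litvak~\cite{AL} for one page, and studied by de Kerchove, Ninove and Van Dooren~\cite{KNV} for a site. Cs\'aji, Jungers and Blondel~\cite{CJB} maximized the PageRank of one page over a set of optional links in polynomial time. Problems of this kind also arise in the certification of graph classifiers~\cite{BG}.

Fercoq, Akian, Bouhtou and Gaubert~\cite{FABG} treated general linear utilities by ergodic control. They described the convex hull of the admissible transition measures of a page, and deduced that the discrete problem coincides with a continuous relaxation as long as no constraint couples different pages. With coupling constraints, such as a required order between pages, the relaxation remains a linear program, but its solutions no longer correspond to sets of links. On an instance with two constraints, their heuristic came within $1.7\%$ of the relaxed value. They gave no a priori bound, and pointed out that even an admissible discrete solution may be hard to find.

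Some error has to be tolerated. Feinberg~\cite{F} showed that optimizing over the deterministic stationary strategies of a constrained discounted Markov decision process is NP-hard. Gupta et al.~\cite{G} showed that reaching prescribed PageRank values with a given number of new links is NP-complete.

Several results bear on the size of this error. With $k$ constraints, some optimal strategy randomizes in at most $k$ states~\cite{FS}, which is of no help when there is one constraint per page. Feinberg and Piunovskiy~\cite{FP} proved that randomization is unnecessary for finitely many criteria in an atomless process, a hypothesis that excludes finite graphs. The approximation scheme of McMahan~\cite{M} produces deterministic strategies with memory, which links cannot implement. Peng~\cite{P} bounds the loss in one objective when a fractional update is rounded under a budget. For deterministic transitions without discount, keeping every state frequency small is the confluent flow problem, in which a factor logarithmic in the number of sinks is unavoidable, as shown by Chen et al.~\cite{C}.

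We prove that with teleportation no such factor is needed. Our first main result, Theorem~\ref{thm:mdp}, concerns any finite discounted Markov decision process. Let $\pi^*$ be the largest frequency of a state in which a given stationary strategy randomizes. Then some deterministic stationary strategy earns at least as much and has the same occupation measure up to $C(\alpha)\pi^*$ in every coordinate. The same bound holds simultaneously for any number of costs whose columns have $\ell_1$ norm at most one. For $k$ arbitrary costs bounded by one, the error is at most $C(\alpha)\sqrt{k}\,\pi^*$. When the actions do not affect the transitions, these are, up to constants, the theorems of Beck and Fiala~\cite{BF} and of Spencer~\cite{S}. The result is also a finite, quantitative counterpart of~\cite{FP}.

Our second main result, Theorem~\ref{thm:main}, is sharper in the case of PageRank: the unit of error is the traffic of a \emph{link}, and no longer that of a page. Moreover, the influence of a busy link on the error at a page decays exponentially with their distance. Put $H=1/(1-\alpha)$. Our general constant is $\exp(O(H^7))$, so these two theorems are qualitative statements about large graphs. When every controlled page has more than $2\alpha H$ links, that is, at least $12$ for $\alpha=0.85$, Theorem~\ref{thm:many} gives an explicit constant. From $8\alpha H$ links on, this constant is $8H$, which is optimal up to a numerical factor for $\alpha\geq1/2$.

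The difficulty, compared with classical discrepancy theory, is that the weights of the vectors to be balanced are state frequencies, which depend on the rounding itself. Rounding one page may double the PageRank of another, and hence the error made there later. We first show that iterated relaxation, in the manner of~\cite{BF,LRS}, controls this feedback when the surfer seldom meets two undecided pages. We then reduce to that case by an induction on the horizon, based on the majority colorings of Kreutzer, Oum, Seymour, van der Zypen and Wood~\cite{K}. The square root bound uses in addition the random walk of Lovett and Meka~\cite{LM}.

Section~\ref{sec:model} sets out the problem, and Section~\ref{sec:mesh} gives the polyhedral ingredient. Section~\ref{sec:mdp} is devoted to Markov decision processes and Section~\ref{sec:pr} to PageRank. Lower bounds are collected in Section~\ref{sec:lower}.

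\section{PageRank optimization with coupling constraints}\label{sec:model}

\subsection{Discrete and relaxed strategies}

We use the model of~\cite{FABG}. The set of pages is $[n]$, the damping factor is $\alpha\in(0,1)$, and the teleportation vector $z$ is a positive stochastic row vector. We write $H=1/(1-\alpha)$ and denote by $e_j$ the $j$th basis vector. A stochastic matrix $S$ determines the \emph{PageRank} and the \emph{occupation measure}
\[
\pi(S)=(1-\alpha)z(\Id-\alpha S)^{-1},\qquad
\rho_{i,j}(S)=\pi_i(S)\bigl(\alpha S_{i,j}+(1-\alpha)z_j\bigr).
\]

Page $i$ has a set $\mathcal O_i$ of obligatory links and a disjoint set $\mathcal F_i$ of facultative links. Let $\mathcal D_i$ be the set of uniform measures on the nonempty sets lying between $\mathcal O_i$ and $\mathcal O_i\cup\mathcal F_i$. If $\mathcal O_i=\emptyset$, the set $\mathcal D_i$ also contains a fixed probability vector, which is used when the page has no link. The page is \emph{controlled} if $\abs{\mathcal D_i}>1$, and we assume that some page is. The matrix $S$ is a \emph{discrete strategy} if $S_{i,\cdot}\in\mathcal D_i$ for all $i$, and a \emph{relaxed strategy} if $S_{i,\cdot}\in\co(\mathcal D_i)$ for all $i$.

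Write $\abs u$ for the sum of the entries of a nonnegative vector $u$. By Theorem~1 of~\cite{FABG}, if $\mathcal O_i\neq\emptyset$, the map $u\mapsto u/\abs u$ is a projective isomorphism from the cube
\begin{equation}\label{eq:cube}
\{u\in[0,1]^n : u_j=1\text{ for }j\in\mathcal O_i,\ u_j=0\text{ for }j\notin\mathcal O_i\cup\mathcal F_i\}
\end{equation}
onto $\co(\mathcal D_i)$.

\begin{defn}
Let $S$ be a relaxed strategy. If $\mathcal O_i\neq\emptyset$, write $S_{i,\cdot}=u/\abs u$ with $u$ in~\eqref{eq:cube} and put $N_i=\lfloor\abs u\rfloor$. Otherwise put $N_i=1$. The \emph{link traffic} of $S$ is
\[
\tau(S)=\max\{\pi_i(S)/N_i : i\text{ controlled}\}.
\]
\end{defn}

We always have $N_i\geq\abs{\mathcal O_i}$. If $S$ is discrete and $\mathcal O_i\neq\emptyset$, then $N_i$ is the number of links of page $i$.

\subsection{Coupling constraints}

The webmaster maximizes $U(S)=\sum_{i,j}\rho_{i,j}(S)r_{i,j}$ subject to
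\begin{equation}\label{eq:coupling}
D^k(S):=\sum_{i,j}\rho_{i,j}(S)d^k_{i,j}\leq V^k,\qquad k\in K,
\end{equation}
where $K$ is finite. Over relaxed strategies, this is a linear program of polynomial size in the variable $\rho$, see Sections~3 and~6 of~\cite{FABG}. We set
\[
\Delta=\max_{i,j}\sum_{k\in K}\abs{d^k_{i,j}}.
\]
This number stays bounded for many large systems of constraints. Prescribing an interval for the PageRank of every page gives $\Delta=2$. So does prescribing a total order on the pages, or an interval for the total PageRank of each site in a partition of the web.

All statements on running time assume rational data.

\section{Polytopes of transition measures with small mesh}\label{sec:mesh}

Let $\Sigma(A)$ be the simplex of probability measures on a finite set $A$. The next notion measures how much mass can be moved by one degree of freedom in a polytope.

\begin{defn}
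A polytope $M\subset\Sigma(A)$ has \emph{mesh} $\eta$ if, for each face $F$ of $M$ of dimension $f$, there are vectors $\gamma_1,\dots,\gamma_f\in\R^A$ with $\norm{\gamma_l}_1\leq\eta$ such that every difference of two points of $F$ is of the form $\sum_l t_l\gamma_l$ with $\abs{t_l}\leq1$.
\end{defn}

These vectors are necessarily linearly independent. A single point has mesh $0$.

\begin{prop}\label{prop:mesh}
Let $N\geq1$ be an integer.
\begin{enumerate}
\item[(a)] For a nonnegative integer vector $p$, the \emph{cell} $\{y\in\Sigma(A): p_a\leq Ny_a\leq p_a+1\ \forall a\}$ has mesh $2/N$, and $Ny$ is integral at each of its vertices. In particular, $\Sigma(A)$ has mesh $2$.
\item[(b)] If $\mathcal O_i\neq\emptyset$, the \emph{slab} $\{u/\abs u : u\text{ in }\eqref{eq:cube},\ N\leq\abs u\leq N+1\}$ has mesh $2/N$, and its vertices belong to $\mathcal D_i$.
\end{enumerate}
\end{prop}

\begin{proof}
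(a) Given a face, let $T$ be the set of coordinates which are not identically equal to one of their two bounds on it. Since $\sum_aNy_a$ is an integer, $\abs T\neq1$. If $T$ is empty, the face is a point with $Ny$ integral. Otherwise it has dimension $\abs T-1\geq1$. Fix $l_0\in T$ and take $\gamma_l=(e_l-e_{l_0})/N$ for $l\in T\setminus\{l_0\}$. The coefficient of $\gamma_l$ in $y'-y$ is $N(y'_l-y_l)\in[-1,1]$.

(b) The faces of the slab are the images of the faces of the polytope in which $u$ varies. If $\abs u$ is identically $N$, or identically $N+1$, on such a face, its image is a face of a cell with $p=0$ and denominator $\abs u$, and (a) applies. Otherwise, the face has dimension $\abs T$, where $T$ is the set of coordinates which are neither identically $0$ nor identically $1$ on it. Let $\nu$ be the uniform measure on the coordinates identically equal to $1$, which include $\mathcal O_i$. Each point of the image can be written $\nu+\sum_{l\in T}y_l(e_l-\nu)$ with $0\leq y_l\leq1/N$, so we take $\gamma_l=(e_l-\nu)/N$. In both cases a face of dimension zero comes from a vector $u\in\{0,1\}^n$.
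\end{proof}

\section{Rounding the strategies of a Markov decision process}\label{sec:mdp}

\subsection{Absorbing processes}

The induction requires a class of processes which is stable under the elimination of states. Costs will be vectors indexed by the disjoint union of two finite sets $K_1$ and $K_\infty$. We measure the data and the errors respectively by
\[
\nin c=\max\Bigl(\sum_{k\in K_1}\abs{c^k},\ \max_{k\in K_\infty}\abs{c^k}\Bigr),\qquad
\nout c=\max\Bigl(\max_{k\in K_1}\abs{c^k},\ \max_{k\in K_\infty}\frac{\abs{c^k}}{\sqrt{\abs{K_\infty}}}\Bigr).
\]
A maximum over the empty set is zero.

\begin{defn}
An \emph{absorbing process with horizon} $h>0$ consists of a finite state space $I$, a positive row vector $s\in\R^I$, and finite action sets $A_i$. Each action $a\in A_i$ has a transition vector $q(i,a)\in\R_+^I$, a real reward $r(i,a)$ and a cost vector $c(i,a)$, such that
\begin{equation}\label{eq:abs}
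\abs{q(i,a)}\leq\beta:=\frac h{1+h},\qquad \nin{c(i,a)}\leq1-\abs{q(i,a)}.
\end{equation}
\end{defn}

The number $1-\abs{q(i,a)}$ is the probability of absorption. Conditions~\eqref{eq:abs} are inherited by convex combinations of actions. A \emph{strategy} is an element $y$ of $\prod_i\Sigma(A_i)$. It is \emph{deterministic} if each $y_i$ is a Dirac measure. Let $Q(y)$ be the matrix with rows $\sum_ay_{i,a}q(i,a)$. The \emph{loads}, the occupation measure, the utility and the total cost of $y$ are
\[
\pi(y)=s(\Id-Q(y))^{-1},\qquad\rho_{i,a}(y)=\pi_i(y)y_{i,a},
\]
\[
U(y)=\sum_{i,a}\rho_{i,a}(y)r(i,a),\qquad\Phi(y)=\sum_{i,a}\rho_{i,a}(y)c(i,a).
\]
The loads are positive. Hence $y\mapsto\rho(y)$ is a bijection onto the set of nonnegative solutions of the flow equations
\begin{equation}\label{eq:flow}
\sum_a\rho_{j,a}=s_j+\sum_{i,a}\rho_{i,a}q_j(i,a),\qquad j\in I.
\end{equation}
We say that $y'$ \emph{approximates $y$ within $\varepsilon$} if $U(y')\geq U(y)$ and $\nout{\Phi(y')-\Phi(y)}\leq\varepsilon$.

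The following is the classical performance difference formula (see for instance~\cite{KL}). What matters here is that it is exact, and that the vectors $g$ and $v$ do not depend on $y'$.

\begin{prop}\label{prop:diff}
For each strategy $y$, there are vectors $g(i,a)$ and $v(i,a)$ with $\norm{g(i,a)}_1\leq h$ and $\nin{v(i,a)}\leq1$ such that, for every strategy $y'$,
\begin{align*}
\pi(y')-\pi(y)&=\sum_{i,a}\pi_i(y')(y'_{i,a}-y_{i,a})\,g(i,a),\\
\Phi(y')-\Phi(y)&=\sum_{i,a}\pi_i(y')(y'_{i,a}-y_{i,a})\,v(i,a).
\end{align*}
\end{prop}

\begin{proof}
Let $G=(\Id-Q(y))^{-1}$ and $c_j=\sum_ay_{j,a}c(j,a)$. Put
\[
g(i,a)=q(i,a)G,\qquad v(i,a)=c(i,a)+\sum_jg_j(i,a)c_j.
\]
Multiplying $\pi(y')(\Id-Q(y))=s+\pi(y')(Q(y')-Q(y))$ by $G$ gives the first formula. The second follows by substituting it in
\[
\Phi(y')-\Phi(y)=\sum_{i,a}\pi_i(y')(y'_{i,a}-y_{i,a})c(i,a)+\sum_j(\pi_j(y')-\pi_j(y))c_j.
\]
The row sums of $G$ are at most $1/(1-\beta)$, so $\norm{g(i,a)}_1\leq h$. Finally $\sum_jG_{l,j}(1-\abs{Q_{j,\cdot}(y)})=1$ for every $l$, so that $\sum_jg_j(i,a)\nin{c_j}\leq\abs{q(i,a)}$. With~\eqref{eq:abs}, this gives $\nin{v(i,a)}\leq1$.
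\end{proof}

\subsection{Small mesh or short horizon}

\begin{thm}\label{thm:short}
Consider an absorbing process with horizon $h$, a strategy $x$, and polytopes $M_i\subset\Sigma(A_i)$ of mesh $\eta_i$ with $x_i\in M_i$. Let $\eta,\delta>0$ be such that $\eta_i\leq\eta$ and $\eta_i\pi_i(x)\leq\delta$ for all $i$. There is a strategy $\sigma$, each $\sigma_i$ being a vertex of $M_i$, which approximates $x$
\begin{enumerate}
\item[(a)] within $\delta/(1-\lambda)^2$, if $K_\infty=\emptyset$ and $\eta h\leq\lambda^2$ with $0<\lambda<1$;
\item[(b)] within $\kappa\delta$, if $\eta h\leq1/32$. Here $\kappa\geq4$ is an absolute constant.
\end{enumerate}
If $K_\infty=\emptyset$ and the $M_i$ are points, cells or slabs, then $\sigma$ can be found in polynomial time.
\end{thm}

\begin{proof}
We use a tolerance $E$ for the loads and a tolerance $E'$ for the costs in $K_1$. Put $\mu=\delta+\eta E$ and $\theta=\mu(h/E+1/E')$. In case (a), take
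\[
E=\frac{\lambda\delta}{(1-\lambda)\eta},\qquad E'=\frac\delta{(1-\lambda)^2},
\]
so that $\mu=\delta/(1-\lambda)$ and $\theta\leq\lambda+(1-\lambda)=1$. In case (b), take $E=\delta/\eta$ and $E'=32\delta$, so that $\mu=2\delta$ and $\theta\leq1/8$. We call \emph{rows} the functions
\[
X_j(y)=\frac{\pi_j(y)-\pi_j(x)}E\quad(j\in I),\qquad X_k(y)=\frac{\Phi^k(y)-\Phi^k(x)}{E'}\quad(k\in K_1).
\]
They are affine in the occupation measure.

\emph{Description of a stage.} We maintain a strategy $y\in\prod_iM_i$ and a set $J$ of \emph{pinned} rows, which vanish at $y$. Initially $y=x$ and all rows are pinned. Let $F_i$ be the smallest face of $M_i$ containing $y_i$, and let $m=\sum_i\dim F_i$. If $m=0$ we return $\sigma=y$. Otherwise let $\gamma_{i,l}$ be the vectors associated with $F_i$ by the definition of the mesh. For $y'\in\prod_iF_i$, write $y'_i-y_i=\sum_lt_{i,l}\gamma_{i,l}$ with $\abs{t_{i,l}}\leq1$, and define $\xi=\xi(y')\in\R^m$ by
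\[
\xi_{i,l}=\frac{\pi_i(y')}{\pi_i(x)+E}\,t_{i,l}.
\]
Since $(\pi_i(x)+E)\norm{\gamma_{i,l}}_1\leq\mu$, Proposition~\ref{prop:diff} provides vectors $a_j,b_k\in\R^m$, independent of $y'$, such that
\begin{align}
X_j(y')-X_j(y)&=\langle a_j,\xi\rangle\quad(j\in I\sqcup K_1),& \sum_{j}\norm{a_j}_1&\leq\theta m,\label{eq:rows}\\
\Phi^k(y')-\Phi^k(y)&=\mu\langle b_k,\xi\rangle\quad(k\in K_\infty),&\norm{b_k}_\infty&\leq1.\label{eq:dense}
\end{align}
We \emph{release}, that is, remove from $J$ for good, all pinned rows with $\norm{a_j}_1\leq1$. After this, $\abs J<\theta m$. The stage ends by replacing $y$ with a point, chosen below, of
\[
\mathcal Y=\Bigl\{y'\in\prod_iF_i : X_j(y')=0\text{ for all }j\in J\Bigr\}.
\]
In particular, the faces $F_i$ can only shrink from one stage to the next.

\emph{The loads control themselves.} We claim that every $y'\in\mathcal Y$ satisfies
\begin{equation}\label{eq:inv}
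\abs{X_j(y')}\leq1\ \text{ for all rows } j,\qquad\norm{\xi(y')}_\infty\leq1.
\end{equation}
Let $R=\max_i\pi_i(y')/(\pi_i(x)+E)$. Consider a row $j$ released at the present stage or at an earlier one. The strategy $y'$ lies in the faces of that stage, the corresponding vector $\xi(y')$ has entries at most $R$ in absolute value, and $X_j$ vanished at the strategy of that stage. Thus $\abs{X_j(y')}\leq R$ by~\eqref{eq:rows}. This also holds for pinned rows. At a state $i$ attaining the maximum in $R$, we get
\[
R(\pi_i(x)+E)=\pi_i(y')\leq\pi_i(x)+RE.
\]
As $\pi_i(x)>0$, this forces $R\leq1$, and~\eqref{eq:inv} follows. So, whatever points are chosen, the final error on each cost in $K_1$ is at most $E'$.

\emph{Counting dimensions.} The set $\rho(\mathcal Y)$ is a polytope. It is defined by~\eqref{eq:flow}, by the pinned rows, and by the conditions that $\rho_{i,\cdot}$ lie in the cone over $F_i$. Cut it by some further linear equations or inequalities, and let $\rho(y')$ be a point of the resulting polytope. Suppose that $p$ of the further constraints are tight at this point, and that the smallest face containing it has dimension $f$. Let $m'$ be the value of $m$ at $y'$. The point $\rho(y')$ is in the relative interior of a product of cones of total dimension $m'+\abs I$. Inside this product, it can be moved both ways in every direction preserving the $\abs I$ flow equations, the pinned rows and the $p$ tight constraints. Hence
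\begin{equation}\label{eq:dim}
m'\leq f+\abs J+p.
\end{equation}

\emph{Case (a).} Choose a vertex of $\rho(\mathcal Y)$ maximizing $U$. The utility does not decrease, since $y\in\mathcal Y$, and $m'\leq\abs J<m$ by~\eqref{eq:dim}. There are thus at most $\sum_i\abs{A_i}$ stages. The coefficients of each linear program come from the process, the polytopes $M_i$, $\pi(x)$ and $\Phi(x)$, so their size does not grow with the stages. The vectors $\gamma_{i,l}$ are explicit in Proposition~\ref{prop:mesh}. This proves (a) and the claim on running time. With $\lambda=1/2$, it also covers (b) when $K_\infty=\emptyset$.

\emph{Case (b).} Let $L=\abs{K_\infty}\geq1$. If $m\leq8$, we choose $y'$ as in case (a). There are at most $8$ such stages, and by~\eqref{eq:dense} and~\eqref{eq:inv} each moves the costs in $K_\infty$ by at most $8\mu$.

Suppose $m>8$. The vector $\xi(y')$ is a linear function of $\rho(y')$, because $\pi_i(y')(y'_i-y_i)=\rho_{i,\cdot}(y')-\pi_i(y')y_i$. It determines $\pi(y')$ by~\eqref{eq:rows}, and then $y'$. We may therefore use $\xi$ as affine coordinates on $\rho(\mathcal Y)$. Put $\Lambda=0$ if $m\geq8L$, and $\Lambda=4\sqrt{\log(16L/m)}$ otherwise. Cut $\rho(\mathcal Y)$ by
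\[
U(y')=U(y),\qquad\abs{\langle b_k,\xi\rangle}\leq\Lambda\sqrt m\quad(k\in K_\infty).
\]
We obtain a polytope with $0\in\mathcal P\subset[-1,1]^m$. As in~\cite{LM}, start from $\xi_0=0$ and run a standard Brownian motion in the affine hull of the smallest face of $\mathcal P$ containing the current point. Pass to the smaller face whenever the boundary is hit. The dimension $f_t$ of the current face is nonincreasing, and $\norm{\xi_t}_2^2-\int_0^tf_u\,du$ is a martingale. Hence $8\,\mathbb E f_8\leq\mathbb E\norm{\xi_8}_2^2\leq m$.

The continuous martingale $\langle b_k,\xi_t\rangle$ has quadratic variation at most $mt$. If $\Lambda>0$, its constraint is therefore tight at time $8$ with probability at most $2e^{-\Lambda^2/16}=m/(8L)$. If $\Lambda=0$, there are only $L\leq m/8$ such constraints. In both cases, \eqref{eq:dim} gives at time $8$
\[
\mathbb E\,m'\leq\frac m8+\frac m8+\Bigl(1+\frac m8\Bigr)\leq\frac m2.
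\]
We choose an outcome with $m'\leq m/2$. The utility is unchanged, and each cost in $K_\infty$ moves by at most $\mu\Lambda\sqrt m$. For each integer $\ell\geq0$, at most one of these stages has $4L2^{-\ell}<m\leq8L2^{-\ell}$. Their total contribution is thus at most
\[
4\mu\sum_{\ell\geq0}\sqrt{8L\,2^{-\ell}(\ell+2)\log2}=O(\delta\sqrt L).\qedhere
\]
\end{proof}

\subsection{Reduction of the horizon}

For a choice between two actions the mesh is $2$, so Theorem~\ref{thm:short} needs $h<1/2$. We remove this restriction with three transformations. The first two are standard operations on Markov chains.

\begin{prop}[Censoring]\label{prop:censor}
Let $x$ be a strategy of an absorbing process, and let $\emptyset\neq T\subset I$. There is an absorbing process on $T$, with the same actions, having the following properties. For the strategies equal to $x$ outside $T$, the two processes have the same loads on $T$, and the same $U$ and $\Phi$ up to additive constants. The new transition vectors satisfy
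\begin{equation}\label{eq:censor}
\abs{q^T(i,a)}\leq\sum_{j\in T}q_j(i,a)+\beta\sum_{j\notin T}q_j(i,a).
\end{equation}
\end{prop}

\begin{proof}
Play $a$ in $i\in T$, then follow $x$ until absorption or the next visit to $T$. Let $q^T_j(i,a)$ be the probability that this visit takes place at $j$. Let $r^T(i,a)$ and $c^T(i,a)$ be the expected reward and cost collected in the meantime, the first step included. Add to $s_j$, for $j\in T$, the mass which starts outside $T$ and first enters $T$ at $j$. Cutting trajectories at their visits to $T$ gives the claims on the loads, $U$ and $\Phi$. By~\eqref{eq:abs}, $\nin{c^T(i,a)}$ is at most the expected sum of the absorption probabilities of the steps made, which is $1-\abs{q^T(i,a)}$. A trajectory which is outside $T$ must survive one more step to reach $T$, whence~\eqref{eq:censor}.
\end{proof}

\begin{prop}[Removal of loops]\label{prop:loops}
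For every absorbing process there is another one, with the same states, actions and horizon, in which $q_i(i,a)=0$ for all $i,a$. There is a bijection from the old strategies to the new ones which preserves $U$, $\Phi$ and the supports, and does not increase any load.
\end{prop}

\begin{proof}
Let $\omega_{i,a}=1-q_i(i,a)$. Divide $r(i,a)$, $c(i,a)$ and $q_j(i,a)$, for $j\neq i$, by $\omega_{i,a}$. The absorption probability is then also divided by $\omega_{i,a}$, so~\eqref{eq:abs} still holds. The map $\rho_{i,a}\mapsto\omega_{i,a}\rho_{i,a}$ is a bijection between the nonnegative solutions of the two systems~\eqref{eq:flow}, and has the stated properties.
\end{proof}

The third transformation makes the loads part of the cost. The \emph{recording process} is obtained by adding a copy of $I$ to $K_1$ and replacing $c(i,a)$ with $\frac12\bigl(c(i,a),(1-\beta)e_i\bigr)$. It satisfies~\eqref{eq:abs}.

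\begin{prop}\label{prop:compose}
Let $\Gamma\geq1$. Suppose that in the recording process, $y^{t}$ approximates $y^{t-1}$ within $\Gamma\norm{\pi(y^{t-1})}_\infty$ for $t=1,\dots,p$. Then in the original process, $y^p$ approximates $y^0$ within $(3(1+h)\Gamma)^p\norm{\pi(y^0)}_\infty$.
\end{prop}

\begin{proof}
Let $B=1+2(1+h)\Gamma$. Since $1/(1-\beta)=1+h$, each step multiplies the largest load by at most $B$. The error on the original costs is thus at most $\sum_{t<p}2\Gamma B^t\norm{\pi(y^0)}_\infty\leq B^p\norm{\pi(y^0)}_\infty$, and $B\leq3(1+h)\Gamma$.
\end{proof}

Define
\[
\Gamma(h)=2\kappa\ \text{ if } h\leq\tfrac1{64},\qquad\Gamma(h)=\bigl(3(1+h)\Gamma(2h/3)\bigr)^{16}\ \text{ otherwise}.
\]
For $h>1/64$, the recursion has depth $\ell=\lceil\log_{3/2}(64h)\rceil$, and $\log\Gamma(h)\leq16^\ell(\log2\kappa+2\log(3+3h))$. As $\log_{3/2}16<6.84$, we get
\begin{equation}\label{eq:Gamma}
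\log\Gamma(h)=O\bigl((1+h)^{6.84}\log(2+h)\bigr).
\end{equation}

\begin{prop}\label{prop:two}
In an absorbing process with horizon $h$ and at most two actions per state, every strategy $x$ is approximated within $\Gamma(h)\norm{\pi(x)}_\infty$ by a deterministic strategy.
\end{prop}

\begin{proof}
If $h\leq1/64$, apply Theorem~\ref{thm:short}(b) with $M_i=\Sigma(A_i)$, $\eta=2$ and $\delta=2\norm{\pi(x)}_\infty$. Otherwise we argue by induction on the depth $\ell$. By Proposition~\ref{prop:loops}, we may assume that there are no loops. The matrix $W_{i,j}=\sum_aq_j(i,a)$ then has zero diagonal and row sums at most $2\beta$.

We color the states as in~\cite{K}. Order them arbitrarily. In increasing order, give each state $i$ one of four colors, so that the earlier states of that color carry at most a quarter of $\sum_{j<i}W_{i,j}$. In decreasing order, do the same with a second coloring and the later states. The pairs of colors partition $I$ into at most $16$ classes. For every class $T$, state $i\in T$ and action $a$,
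\[
\sum_{j\in T}q_j(i,a)\leq\sum_{j\in T}W_{i,j}\leq\beta/2.
\]
By~\eqref{eq:censor}, \emph{whatever strategy is used outside $T$}, the process censored to $T$ satisfies $\abs{q^T(i,a)}\leq\beta':=\beta(1+\beta)/2$. Now
\[
\frac{\beta'}{1-\beta'}=h\,\frac{1+\beta}{2+\beta}\leq\frac{2h}3.
\]

Start from $y^0=x$ and treat the classes one after the other. At step $t$, censor the recording process to the $t$th class, with $y^{t-1}$ fixed outside it, and apply the induction hypothesis. We obtain a strategy $y^t$ which is deterministic on this class, unchanged elsewhere, and approximates $y^{t-1}$ within $\Gamma(2h/3)\norm{\pi(y^{t-1})}_\infty$ in the recording process. Proposition~\ref{prop:compose} concludes the proof.
\end{proof}

\begin{prop}\label{prop:all}
There is a function $\Gamma^*(h)=\exp(O((1+h)^7))$ such that, in any absorbing process with horizon $h$, every strategy $x$ is approximated within $\Gamma^*(h)\norm{\pi(x)}_\infty$ by a deterministic strategy. If $K_\infty=\emptyset$ and $h$ is fixed, the latter can be found in polynomial time.
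\end{prop}

\begin{proof}
We work in the recording process. Let $p\geq1$ be the least integer with $N:=2^p\geq64h$. Each $x_i$ lies in a cell with denominator $N$. Theorem~\ref{thm:short}(b) approximates $x$ within $\kappa\norm{\pi(x)}_\infty$ by a strategy which, in each state, is the average of a list of $2^p$ actions, possibly with repetitions.

Cut each list into two halves, and regard the averages of the halves as the two actions of a new absorbing process. The current strategy plays each of them with probability $1/2$. Proposition~\ref{prop:two} selects one half in each state, with an error at most $\Gamma(h)$ times the largest current load. After $p$ such steps the strategy is deterministic. By Proposition~\ref{prop:compose}, we can take $\Gamma^*(h)=(3(1+h)\Gamma(h))^{p+1}$, and~\eqref{eq:Gamma} gives the estimate.

For fixed $h$, the whole construction is a bounded number of colorings, transformations of the process and calls to Theorem~\ref{thm:short}. When $K_\infty=\emptyset$, each takes polynomial time.
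\end{proof}

\subsection{Discounted processes}

Consider a finite Markov decision process with transition law $p(j|i,a)$, discount factor $\alpha\in(0,1)$ and initial distribution $z$. The normalized occupation measure of a stationary strategy $x$ is
\[
\rho_{i,a}(x)=(1-\alpha)\sum_{t\geq0}\alpha^t\,\mathbb P(\text{state $i$ and action $a$ at time $t$}),
\]
and we put $\pi_i(x)=\sum_a\rho_{i,a}(x)$.

\begin{thm}[Discrepancy of Markov decision processes]\label{thm:mdp}
There is a constant $C(\alpha)=\exp(O(H^7))$ with the following property. Let $x$ be a randomized stationary strategy, and let $\pi^*$ be the maximum of $\pi_i(x)$ over the states in which $x$ randomizes. Let $r$ be any reward, and let $(d^k)_{k\in K_1\sqcup K_\infty}$ be costs with $\nin{d(i,a)}\leq1$ for all $i,a$. Then there is a deterministic stationary strategy $\sigma$ such that $\langle r,\rho(\sigma)\rangle\geq\langle r,\rho(x)\rangle$,
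\[
\norm{\pi(\sigma)-\pi(x)}_\infty\leq C(\alpha)\pi^*,\qquad\norm{\rho(\sigma)-\rho(x)}_\infty\leq C(\alpha)\pi^*,
\]
and
\[
\abs{\langle d^k,\rho(\sigma)-\rho(x)\rangle}\leq
\begin{cases}C(\alpha)\,\pi^*&\text{for }k\in K_1,\\ C(\alpha)\sqrt{\abs{K_\infty}}\;\pi^*&\text{for }k\in K_\infty.\end{cases}
\]
If $z$ is positive, $K_\infty=\emptyset$ and $\alpha$ is fixed, $\sigma$ can be found in polynomial time.
\end{thm}

\begin{proof}
Suppose that $z$ is positive. Take $s=(1-\alpha)z$, $q_j(i,a)=\alpha p(j|i,a)$ and $c(i,a)=\frac{1-\alpha}3\bigl(d(i,a),e_i,e_{(i,a)}\bigr)$, the new coordinates being added to $K_1$. This is an absorbing process with horizon $\alpha H$ and the same occupation measures. Censor it to the states in which $x$ randomizes, and apply Proposition~\ref{prop:all}. The result follows with $C(\alpha)=3H\Gamma^*(\alpha H)$.

A general $z$ is a limit of positive distributions. One of the finitely many deterministic strategies is obtained for infinitely many of them, and the inequalities pass to the limit.
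\end{proof}

\begin{remark}
The running time remains polynomial for the well-described processes of~\cite{FABG}, whose actions are given by separation oracles, when the costs are linear in the action. Indeed, a rational point of an action polytope can be written in polynomial time as a convex combination of vertices~\cite[Theorem~6.5.11]{GLS}, and only these vertices need to be kept as actions.
\end{remark}

\section{Solving the discrete problem with coupling constraints}\label{sec:pr}

We now regard each link as an action. Let $A_i$ be the set of pages to which some element of $\mathcal D_i$ gives positive probability. For an array $(f_{i,j})$, put $\bar f(i,j)=\alpha f_{i,j}+(1-\alpha)\sum_lz_lf_{i,l}$. This is an average of entries in row $i$ of $f$, and
\begin{equation}\label{eq:bar}
\sum_{i,j}\rho_{i,j}(S)f_{i,j}=\sum_{i,j}\pi_i(S)S_{i,j}\bar f(i,j).
\end{equation}
We assume that the $d^k$ are not all zero, since one can always add a dummy constraint.

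\subsection{Pages with many links}

\begin{thm}\label{thm:many}
Let $0<\lambda<1$ and let $S$ be a relaxed strategy. Suppose that every controlled page has an obligatory link and satisfies $N_i\geq2\alpha H/\lambda^2$. Then one can find in polynomial time a discrete strategy $S'$ with $U(S')\geq U(S)$ and
\[
\abs{D^k(S')-D^k(S)}\leq\frac{2H}{(1-\lambda)^2}\,\Delta\,\tau(S),\qquad k\in K.
\]
\end{thm}

\begin{proof}
Take $s=(1-\alpha)z$, $q(i,j)=\alpha e_j$, rewards $\bar r(i,j)$ and costs $\bar d^k(i,j)/(H\Delta)$, with $K_1=K$ and $K_\infty=\emptyset$. This absorbing process has horizon $\alpha H$. The loads of the strategy $S$ are the PageRank values, and $\Phi^k=D^k/(H\Delta)$ by~\eqref{eq:bar}. For a controlled page, let $M_i$ be the slab with $N=N_i$. For the other pages, let $M_i=\{S_{i,\cdot}\}$. By Proposition~\ref{prop:mesh}, Theorem~\ref{thm:short}(a) applies with $\eta=\lambda^2/(\alpha H)$ and $\delta=2\tau(S)$, and returns a discrete strategy.
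\end{proof}

\begin{remark}
All the PageRank values can be included among the $D^k$, at the price of adding $1$ to $\Delta$. For $\alpha=0.85$, the theorem applies as soon as $N_i\geq12$. If $N_i\geq46$, we can take $\lambda=1/2$, and the error is less than $54\,\Delta\,\tau(S)$.
\end{remark}

\subsection{Arbitrary pages}

\begin{thm}[Rounding to one link]\label{thm:main}
There is a function $C_1(\alpha)=\exp(O((1-\alpha)^{-7}))$ such that the following holds for every relaxed strategy $S$.
\begin{enumerate}
\item[(a)] There is a discrete strategy $S'$ with $U(S')\geq U(S)$ and
\[
\norm{\pi(S')-\pi(S)}_\infty\leq C_1(\alpha)\,\tau(S),\qquad\max_{k\in K}\abs{D^k(S')-D^k(S)}\leq C_1(\alpha)\,\Delta\,\tau(S).
\]
\item[(b)] More generally, let $\alpha\leq\beta<1$. Let $w$ be a positive vector such that $w_i\geq\pi_i(S)/N_i$ for every controlled page $i$, and $\alpha w_i\leq\beta w_j$ whenever $j\in A_i$. Put $\Delta_w=\max_{i,j}w_i\sum_k\abs{d^k_{i,j}}$. There is a discrete strategy $S'$ with $U(S')\geq U(S)$ and, for all $j\in[n]$ and $k\in K$,
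\[
\abs{\pi_j(S')-\pi_j(S)}\leq C_1(\beta)\,w_j,\qquad\abs{D^k(S')-D^k(S)}\leq C_1(\beta)\,\Delta_w.
\]
\item[(c)] Statement (b) also holds with $\sqrt{\abs K}\,\max_{i,j,k}w_i\abs{d^k_{i,j}}$ in place of $\Delta_w$.
\end{enumerate}
In (a) and (b), $S'$ can be found in polynomial time for fixed $\alpha$ and $\beta$.
\end{thm}

\begin{proof}
Statement (a) is the case of (b) in which $\beta=\alpha$ and $w_i=\tau(S)$ for all $i$. To prove (b), let $B=1/(1-\beta)$, and consider the process with action sets $A_i$ and
\[
s_j=\frac{(1-\alpha)z_j}{w_j},\qquad q(i,j)=\frac{\alpha w_i}{w_j}e_j,\qquad r(i,j)=w_i\bar r(i,j),
\]
\[
c(i,j)=\frac1{2B}\Bigl(e_i,\ \bigl(w_i\bar d^k(i,j)/\Delta_w\bigr)_{k\in K}\Bigr),
\]
all the cost coordinates being in $K_1$. For (c), divide by $\max_{i,j,k}w_i\abs{d^k_{i,j}}$ instead of $\Delta_w$, and take $K_1=[n]$ and $K_\infty=K$. In both cases we obtain an absorbing process with horizon $h=\beta B$. Its loads are $\pi_i/w_i$, and its utility is $U$ by~\eqref{eq:bar}. It suffices to approximate $S$ in this process by a discrete strategy, within $C_1(\beta)/(2B)$.

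We first treat the controlled pages with $N_i\geq64B$, all of which have an obligatory link. For these pages let $M_i$ be the slab with $N=N_i$, and for the others let $M_i=\{S_{i,\cdot}\}$. Theorem~\ref{thm:short}(b) applies with $\eta=1/(32B)$ and $\delta=2$. It makes these pages discrete, with error $2\kappa$. In particular, each load changes by at most $4\kappa B$.

Let $T$ be the set of the remaining controlled pages. If $T$ is empty, we are done. A page $i\in T$ initially had load at most $N_i<64B$, so its load is now at most $(64+4\kappa)B$. Censor the process to $T$. For $i\in T$, write $S_{i,\cdot}$ as a convex combination of at most $n$ vertices of $\co(\mathcal D_i)$. This takes polynomial time, since the polytope has a concise description~\cite[Section~3]{FABG}. Take these vertices as the actions in state $i$, and apply Proposition~\ref{prop:all}. The resulting strategy is discrete, and the theorem holds with
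\[
C_1(\beta)=2B\bigl(2\kappa+(64+4\kappa)B\,\Gamma^*(\beta B)\bigr).\qedhere
\]
\end{proof}

\begin{remark}
Statement (b) is suited to graphs in which PageRank values have very different magnitudes. Let $\mathrm{dist}$ be the directed distance in the graph with arcs $(i,j)$, $j\in A_i$, and take $\beta=\sqrt\alpha$. One can choose
\[
w_j=\max_{i\text{ controlled}}\alpha^{\mathrm{dist}(i,j)/2}\,\pi_i(S)/N_i
\]
on the pages reachable from a controlled page, and give the least of these values to the others.
\end{remark}

\subsection{Consequences for optimization}

For $t>0$, let $\mathrm{LP}(t)$ be the relaxed problem with constraints~\eqref{eq:coupling} and one more constraint for each controlled page $i$. This constraint is $\pi_iS_{i,j_0}\leq t$ if the page has an obligatory link $j_0$, and $\pi_i\leq t$ if it has none. It is linear in $\rho$. A discrete strategy satisfies these additional constraints if and only if its link traffic is at most $t$.

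\begin{prop}\label{prop:opt}
Fix $\alpha$. Suppose that $\mathrm{LP}(t)$ is feasible, with value $U^*$, and let $\varepsilon=2C_1(\alpha)\Delta t$.
\begin{enumerate}
\item[(a)] One can find in polynomial time a discrete strategy with utility at least $U^*$ which violates no constraint in~\eqref{eq:coupling} by more than $\varepsilon$.
\item[(b)] Suppose that a feasible point $S^\circ$ of $\mathrm{LP}(t)$ is given, with $D^k(S^\circ)\leq V^k-\zeta$ for all $k$, where $\zeta\geq\varepsilon$. Then one can find in polynomial time a discrete strategy which satisfies~\eqref{eq:coupling} exactly and has utility at least $U^*-(\varepsilon/\zeta)(U^*-U(S^\circ))$.
\item[(c)] Minimizing the largest PageRank of a controlled page, over all discrete strategies, admits a polynomial time approximation with ratio $1+C_1(\alpha)$.
\end{enumerate}
\end{prop}

\begin{proof}
We may take $C_1(\alpha)$ to be an integer. Since $\abs u\leq2\lfloor\abs u\rfloor$ for $\abs u\geq1$, every feasible point of $\mathrm{LP}(t)$ has link traffic at most $2t$. For (a), apply Theorem~\ref{thm:main}(a) to an optimal point $S^*$. For (b), apply it to the relaxed strategy with occupation measure $(1-\varepsilon/\zeta)\rho(S^*)+(\varepsilon/\zeta)\rho(S^\circ)$, which has slack at least $\varepsilon$ in~\eqref{eq:coupling}. For (c), the relaxed problem is a linear program, and the link traffic of an optimal point is at most the optimal value.
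\end{proof}

Thus, under a strict feasibility assumption, the gap between the discrete problem and $\mathrm{LP}(t)$ is at most linear in $t$, however many constraints there are.

A randomized strategy can always be split into a mixture of deterministic ones with the same mean occupation measure~\cite{FR}. Because the rounding loses no utility, all the terms of the mixture can be taken close to the mean.

\begin{prop}
For every relaxed strategy $S$, the measure $\rho(S)$ is a convex combination of occupation measures of discrete strategies, each of which satisfies the two error bounds of Theorem~\ref{thm:main}(a).
\end{prop}

\begin{proof}
The set of discrete strategies satisfying these bounds does not depend on $r$. If $\rho(S)$ were outside the convex hull of their occupation measures, some reward $r$ would give $U(S')<U(S)$ for all of them. This contradicts Theorem~\ref{thm:main}.
\end{proof}

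\section{Sharpness of the bounds}\label{sec:lower}

\begin{example}[The order $H\tau$ in Theorem~\ref{thm:many} is optimal]
Let page $1$ have $N$ obligatory links, to pages $3,\dots,N+2$, and one facultative link, to page $2$. Every other page links only to itself. Then $\pi_1$ is constant and $\pi_2=z_2+\alpha H\pi_1S_{1,2}$. Taking $u_2=1/2$ gives a relaxed strategy with $S_{1,2}=1/(2N+1)$ and $\tau(S)=\pi_1/N$. A discrete strategy has $S'_{1,2}\in\{0,1/(N+1)\}$, so
\[
\abs{\pi_2(S')-\pi_2(S)}\geq\frac{N^2}{(N+1)(2N+1)}\,\alpha H\tau(S)\geq\frac{\alpha H}6\,\tau(S).
\]
\end{example}

\begin{example}[The constant in Theorem~\ref{thm:mdp} is at least $\alpha H^2/2$]
Take a complete binary tree of depth $\ell$. In an internal node, the two actions lead to the two children. Each leaf has a single action, which is a loop. Let $x$ be the uniform strategy. Choose $z$ so that $(1-\alpha)z$ equals $\varepsilon$ at the root and $(1-\alpha/2)\varepsilon$ elsewhere, $\varepsilon$ being fixed by normalization. Every internal node then has frequency $\varepsilon=\pi^*$, and every leaf has frequency $H\varepsilon$.

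A deterministic strategy follows one branch from the root. Along it, the excess frequencies of the internal nodes satisfy $\chi_0=0$ and $\chi_{t+1}=\alpha\chi_t+\alpha\varepsilon/2$. The loop multiplies the last term by $H$, so the excess at the leaf is $H\chi_\ell=\alpha H^2(1-\alpha^\ell)\pi^*/2$. It remains to let $\ell$ tend to infinity. In particular, no bound is uniform in $\alpha$.
\end{example}

\begin{example}[The square root in Theorem~\ref{thm:mdp} is necessary]
Take $L$ states, $L$ being a power of two, and a uniform initial distribution. Both actions of state $i$ are loops. Their cost vectors, indexed by $K_\infty$, are plus and minus the $i$th column of a Hadamard matrix of order $L$. The uniform strategy has cost zero and $\pi^*=1/L$. The cost vector of every deterministic strategy has Euclidean norm $1$, so one of its entries is at least $\sqrt L\,\pi^*$ in absolute value.
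\end{example}

\section*{Conclusion}

Without coupling constraints, the relaxation of the discrete PageRank optimization problem was known to be exact. We have shown that with any number of them, it remains exact up to a multiple of the traffic of one link, and that the rounding can be done in polynomial time with no loss of utility. The reason is a property of all finite discounted Markov decision processes: their deterministic stationary strategies obey the discrepancy bounds of Beck--Fiala and Spencer, up to a factor depending only on the discount.

Two questions are left open. The best constant in Theorem~\ref{thm:mdp} lies between $\alpha H^2/2$ and $\exp(O(H^7))$, and we do not know whether it is polynomial in $H$. Our algorithm also solves a sequence of linear programs, and it would be useful to replace them with value iterations in order to handle very large graphs.

\end{document}
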